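\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{The Fixed Points and the EXIT Curve of\\ Terminated Coupled Scalar Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended EXIT curve of a terminated spatially coupled system records its nonzero density evolution fixed points, and is usually obtained numerically. We construct it rigorously, starting from the fact that the second variation of the potential is displacement convex up to a term of rank one. For continuum chains of any length, with an even log-concave window and $C^1$ update functions of positive slope, all fixed points are symmetric and unimodal, those with the same channel parameter are totally ordered, and the nonzero ones form smooth curves without branching or closed loops. For discrete coupled $(\ell,r)$-regular ensembles on the erasure channel, $3\le\ell<r$, the symmetric unimodal fixed points have the same structure once the coupling width exceeds a non-explicit constant independent of the length. If the chain is also long compared with the width, they form a single analytic arc. For long continuum chains of these ensembles with the uniform window, this arc has exactly one turning point.
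\end{abstract}

\section{Introduction}
Spatial coupling raises the threshold of message passing to the area threshold of the underlying system \cite{KRU11,KRU15,Yedla,Kumar}; see \cite{Survey} for a recent overview. The standard picture of this effect is the extended belief propagation EXIT curve \cite{MMU}, which displays the stable and unstable fixed points of Density Evolution (DE) against the channel parameter. For a single scalar system this curve has an explicit formula. For a terminated coupled chain, computations show one curve that follows the uncoupled one, drops almost vertically at the area threshold, and returns along the axis.

There is no obvious reason for the fixed points of a large nonlinear system to be arranged so simply. There could be branches, isolated loops, or incomparable fixed points. Kudekar, Richardson and Urbanke \cite{KRU11} avoided the question by interpolating one fixed point into an artificial curve with a position-dependent channel, and they pointed to the lack of a direct construction. The potential method \cite{Yedla,Kumar} locates the threshold without describing the fixed points. The oscillations of the analogous curve for Curie-Weiss chains were studied perturbatively in \cite{HMU}.

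El-Khatib, Macris, Richardson and Urbanke \cite{EMRU,EMRU2}, following \cite{EMU}, showed that the potential of a coupled scalar system is displacement convex, and deduced the unicity of the monotone profile. For phase boundaries this convexity was used in \cite{CCELM}. These results concern an infinite continuum system exactly at the area threshold. Adapting the analysis to the discrete system is listed as an open problem in \cite{EMRU2}.

Here we treat terminated chains at all values of the channel parameter. A profile now has two flanks, whose attraction destroys convexity. We show that only one direction is lost, and that this forces the chain to behave like a scalar recursion. In the continuum we obtain this for any length, any even log-concave window, and any $C^1$ update functions of positive slope. For bistable systems, such as regular Low-Density Parity-Check (LDPC) codes on the binary erasure channel (BEC), we obtain it for the symmetric unimodal fixed points of the discrete chain, for all large widths and \emph{uniformly in the length}. For regular codes and long continuum chains with the uniform window we count all the fixed points. To our knowledge, the closest earlier counts are for second order boundary value problems \cite{SW,KLO}, and they rely on differential equation methods.

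Section~\ref{secSetUp} describes the model and states the theorems. Section~\ref{secRefl} establishes the shape of the profiles, and Section~\ref{secDC} contains the convexity estimate. The ordering and the curve are derived from it in Section~\ref{secOrder}. The discrete chain is treated in Section~\ref{secDiscrete}, and the turning point in Section~\ref{secTurn}.

\section{Set Up and Main Results}\label{secSetUp}
The window $w\ge0$ is bounded, has integral one, and is \emph{symmetric decreasing}, that is, even and non-increasing on $[0,\infty)$. We always assume
\begin{equation}\label{eqW}
w(0)\,w(x+y)\le w(x)\,w(y),\qquad x,y\ge0 .
\end{equation}
Every even log-concave window satisfies \eqref{eqW}, in particular the \emph{uniform window} $\one_{[-1/2,1/2]}$. We write $\varphi^w=\varphi\otimes w$ for the convolution and set $\Omega(x)=\int_{-\infty}^xw$. The update functions $h_f,h_g:[0,1]\to[0,1]$ are $C^1$, fix $0$ and $1$, and have positive derivative on $(0,1)$.

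Given a channel parameter $\epsilon\in(0,1]$ and $I=[-L,L]$, the fixed point equations of the terminated chain are
\begin{equation}\label{eqDE}
f=\epsilon\,\one_I\,h_f(G),\qquad F=f^w,\qquad g=h_g(F),\qquad G=g^w .
\end{equation}
Read from left to right, they define the DE map $T=T_\epsilon$ on continuous functions $G:I\to[0,1]$. We write $G\ll\tilde G$ if $G<\tilde G$ everywhere on $I$. The map $T$ is continuous, has relatively compact range, and preserves $\le$ and $\ll$. Let $E$ be the space of even continuous functions on $I$, and let $\cC\subset E$ consist of the symmetric decreasing ones with values in $[0,1]$. Averaging preserves this shape, so $T\cC\subset\cC$. The potential is
\begin{equation}\label{eqPot}
\cW(f,g)=\int_\RR\dd x\,\Big\{\int_0^{g(x)}\dd u\,h_g^{-1}(u)+\int_0^{f(x)}\dd v\,h_f^{-1}(v/\epsilon)-f(x)g^w(x)\Big\}.
\end{equation}

The \emph{discrete chain} has coupling width $m\ge2$ and $2N+1$ positions. Here $w$ is uniform and $L=N/m$. The functions $f,G$ live on the variable sites $\frac1m\mathbb Z$, the functions $F,g$ live on the check sites $\frac1m(\mathbb Z+\frac{m-1}2)$, and integrals are sums with weight $1/m$. Thus each convolution averages $m$ consecutive values. We keep the same notation, and write $m=\infty$ for the continuum chain with the uniform window.

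At a nonzero fixed point in $\cC$, the derivative of $T$ is
\[
T'Z=\big(q\,(pZ)^w\big)^w,\qquad p=\epsilon\,\one_I\,h_f'(G),\qquad q=h_g'(F).
\]
Its nonzero eigenvalues on $E$ are the squared singular values of $\beta\mapsto\sqrt p\,(\sqrt q\,\beta)^w$ on even $L^2$ functions. We list them as $\lambda_1\ge\lambda_2\ge\dots$, completed by zeros. The fixed point is \emph{stable} if $\lambda_1<1$, \emph{unstable} if $\lambda_1>1$, and a \emph{turning point} if $\lambda_1=1$.

Put $H(u)=\int_0^uh_f$. The EXIT value $\mathsf h(G)$ is the average of $H(G)/H(1)$ over $I$. The EXIT curve is the image of
\[
\cM=\{(\epsilon,G):\ 0<\epsilon\le1,\ G\in\cC\setminus\{0\},\ T_\epsilon G=G\}
\]
under $(\epsilon,G)\mapsto(\epsilon,\mathsf h(G))$. We say that a chain is \emph{of scalar type} if:
\begin{itemize}
\item[(i)] $\lambda_2<1$ at every point of $\cM$;
\item[(ii)] any two distinct points of $\cM$ with the same $\epsilon$ are ordered by $\ll$;
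\item[(iii)] $\cM\cap\{\epsilon<1\}$ is a one-dimensional $C^1$ manifold, possibly empty, with no compact component, and its map to the plane $(\epsilon,\mathsf h)$ is an injective immersion. For polynomial update functions it is analytic.
\end{itemize}

\begin{theorem}\label{thmCont}
For every $0<L<\infty$, all fixed points of the continuum chain lie in $\cC$, and the chain is of scalar type.
\end{theorem}

No assumption is made here on the number of fixed points of the single system $u=h_g(\epsilon h_f(u))$. The discrete result needs one. A number $u\in(0,1]$ is a fixed point for exactly one parameter, $\varepsilon(u)=h_g^{-1}(u)/h_f(u)$, and the slope of the recursion there is $\gamma(u)=\varepsilon(u)h_f'(u)h_g'(h_g^{-1}(u))$. The signed area and the area threshold are
\[
A_\epsilon(u)=\int_0^u(h_g^{-1}-\epsilon h_f),\qquad
\epsilon_*=\inf_{0<u\le1}\frac{1}{H(u)}\int_0^uh_g^{-1}.
\]
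We call the system \emph{bistable} if $h_f'(0)=0$, $\epsilon_*<1$, and there is $u_b\in(0,1)$ with $\gamma>1$ on $(0,u_b)$ and $\gamma<1$ on $(u_b,1]$.

\smallskip\noindent\emph{Example.}
For the $(\ell,r)$-regular ensemble on the BEC$(\epsilon)$ with $3\le\ell<r$, we have $h_f(u)=u^{\ell-1}$ and $h_g(v)=1-(1-v)^{r-1}$. The discrete chain is the DE of the $(\ell,r,N,m)$ ensemble of \cite{KRU11}. With $u=h_g(v)$,
\[
\gamma(u)=(\ell-1)(r-1)\Big/\sum_{j=0}^{r-2}(1-v)^{-j},
\]
which decreases strictly from $\ell-1$ to $0$. Also $\epsilon_*\le\ell/r$. Hence the system is bistable.

\begin{theorem}\label{thmDisc}
Let the system be bistable and the window uniform.
\begin{itemize}
\item[(a)] There is $m_0$ such that the discrete chain is of scalar type for all $m\ge m_0$ and all $N$.
\item[(b)] For each $\delta\in(0,1-\epsilon_*)$ there is $m_1$ with the following property. If $m_1\le m\le\infty$ and $L\ge m_1$, then $\cM$ is a single compact arc with both ends at $\epsilon=1$. It has no point with $\epsilon\le\epsilon_*-\delta$. For each $\epsilon\in[\epsilon_*+\delta,1]$ it has exactly two points, the smaller unstable and the larger stable.
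\end{itemize}
\end{theorem}

\begin{theorem}\label{thmTurn}
Take the continuum chain of the Example with the uniform window. For all sufficiently large $L$ there is $\epsilon_L\in(0,1)$ such that \eqref{eqDE} has no nonzero solution for $\epsilon<\epsilon_L$, exactly one for $\epsilon=\epsilon_L$, and exactly two for $\epsilon_L<\epsilon\le1$.
\end{theorem}

The absence of fixed points below $\epsilon_*-\delta$ is the known threshold saturation. The required sizes of $m$ and $L$ come from compactness and are not explicit. For the discrete chain we make no claim about fixed points outside $\cC$, or about the number of turning points within $\delta$ of $\epsilon_*$ (the ``wiggles'' of \cite{KRU11}).

\section{Reflections}\label{secRefl}
Rearrangement gives information about minimizers only. To reach all fixed points we use the method of moving planes \cite{BN,CLO}.

\begin{proposition}\label{propShape}
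Every fixed point of the continuum chain lies in $\cC$. In the discrete chain, a nonzero fixed point in $\cC$ is strictly decreasing on the sites of $[0,L]$.
\end{proposition}

We need a positivity lemma and some notation.

\begin{lemma}\label{lemPos}
A nonzero fixed point has $F,G<1$ everywhere and $G>0$ on $I$. Hence $p>0$ on $I$, and $q>0$ wherever $F>0$.
\end{lemma}
\begin{IEEEproof}
The window is positive near $0$. If $G(x)=0$ with $x\in I$, then $g$ and $F$ vanish near $x$, hence so does $f$, and $G=0$ near $x$ in $I$. So the zero set of $G$ is open and closed in $I$, and is empty. In the same way $\{F=1\}$ is open and closed in $\RR$, and it is empty because $F(+\infty)=0$. Then $g<1$ and $G<1$. On the lattice the same implications pass from each site to the next.
\end{IEEEproof}

For $x,y>0$ define
\[
D=w(x-y),\qquad S=w(x+y),\qquad R=\frac{w(x)w(y)}{w(0)},\qquad k=D-S .
\]
By \eqref{eqW} and the monotonicity of $w$,
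\begin{equation}\label{eqSRD}
S\le R\le w(\max(x,y))\le D .
\end{equation}
Fix $\tau>0$ such that $w(s)>w(t)$ whenever $0\le s<\tau<t$. Call $x,y>0$ \emph{neighbors} if $|x-y|<\tau<\max(x,y)$. This is an open symmetric relation, every point has a neighbor, and neighbors satisfy $D>R\ge S$.

\begin{IEEEproof}[Proof of Proposition \ref{propShape}]
Take a nonzero continuum fixed point. For $0<s<L$ and $x>0$ let $\Delta_s\varphi(x)=\varphi(s-x)-\varphi(s+x)$. Then
\[
\Delta_s(\varphi^w)(x)=\int_0^\infty\dd y\,k(x,y)\,\Delta_s\varphi(y).
\]
For $x>L-s$ we have $\Delta_sf(x)\ge0$. For $x\le L-s$, $\Delta_sf(x)$ is $\Delta_sG(x)$ times a bounded positive factor. Going once around \eqref{eqDE} gives
\[
\|(\Delta_sf)^-\|_\infty\le C\,|\{\Delta_sf<0\}|\;\|(\Delta_sf)^-\|_\infty ,
\]
with $C$ independent of $s$. So $\Delta_sf\ge0$ as soon as $|\{\Delta_sf<0\}|<1/C$.

The set of $s\in(0,L)$ with $\Delta_sf\ge0$ is relatively closed and contains all $s$ near $L$. We show that it is open. Let $s$ belong to it. Since $\Delta_sf>0$ on $(L-s,L+s)$, the support of $\Delta_sf$ contains $L-s$. If this support contains $x$, then $\Delta_sF$ and $\Delta_sg$ are positive at all neighbors of $x$, so $\Delta_sG>0$ near $x$. By connectedness $\Delta_sG>0$ on $(0,L-s]$. Hence $|\{\Delta_{s'}f<0\}|\to0$ as $s'\to s$, which proves openness.

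Thus $\Delta_sf\ge0$ for all $s\in(0,L)$. It follows that $G$ is non-increasing on $[0,L]$ and that $G(-x)\ge G(x)$ there. The same argument for the mirror image gives evenness.

For the discrete chain, index the variable sites by integers. For $i\ge0$ the difference $G_i-G_{i+1}$ has the sign of $\sum_{j=0}^{m-1}(f_{i-j}-f_{i+1+j})$. All terms are non-negative, and the term $j=1$ is positive if $f_{i+1}>f_{i+2}$. Since $f_N>f_{N+1}=0$, downward induction completes the proof.
\end{IEEEproof}

\section{Displacement Convexity up to Rank One}\label{secDC}
This section is in the continuum. For later use we allow two kinds of nonzero solutions of \eqref{eqDE}, both with $L\le\infty$ and $f(+\infty)=0$.
\begin{itemize}
\item A \emph{bump} is symmetric decreasing, with $I=[-L,L]$. We set $\cD=(0,\infty)$.
\item A \emph{front} is non-increasing, with $I=(-\infty,L]$. We set $\cD=\RR$, $S=R=0$ and $k=D=w(x-y)$, and call $x,y$ neighbors if $|x-y|<\tau$.
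\end{itemize}
Lemma~\ref{lemPos} holds for both, with the same proof. For $z=(\alpha,\beta)\in L^2(\cD)^2$ let
\begin{equation}\label{eqQ}
Q(z)=\|\alpha\|^2+\|\beta\|^2-2\langle\alpha,M\beta\rangle,\qquad M(x,y)=\sqrt{p(x)}\,(D+S)\sqrt{q(y)} .
\end{equation}
Up to a constant factor, this is the second variation of $\cW$ in the direction $(\sqrt p\,\alpha,\sqrt q\,\beta)$, extended evenly for a bump.

Write $|\dd f|$ and $|\dd g|$ for the measures $-\dd f$ and $-\dd g$ on $\cD$. The slopes $a=-F'$ and $b=-G'$ are bounded and integrable, and
\begin{equation}\label{eqSlopes}
\begin{aligned}
a(y)&=\int k(x,y)\,|\dd f|(x),& |\dd f|&=\mu+f(L)\delta_L,&\mu&=p\,b\,\dd x,\\
b(x)&=\int k(x,y)\,|\dd g|(y),& |\dd g|&=\nu,&\nu&=q\,a\,\dd y .
\end{aligned}
\end{equation}
Terms containing $f(L)$ are absent when $L=\infty$. Put $e=(\sqrt p\,b,\sqrt q\,a)$. This direction translates a front and widens a bump.

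\begin{proposition}\label{propDC}
(a) For a bump, $Q(z)>0$ whenever $z\ne0$ and $\int_\cD w\sqrt p\,\alpha=0$. If $L=\infty$, then $Q(e)<0$.

(b) For a front, $Q\ge0$. If $Q(z)=0$, then $z=0$ when $L<\infty$, and $z\in\RR e$ when $L=\infty$.
\end{proposition}

For $L=\infty$, part (b) is the infinitesimal form of the strict displacement convexity of \cite{EMRU}. Part (a) plays the role that oscillation theorems play for totally positive kernels \cite{Karlin}.

\begin{IEEEproof}
If $x$ is in the support of $|\dd f|$, then $a>0$ and $F>0$ at its neighbors. So $qa>0$ there, and $b>0$ near $x$. The support is therefore open and closed in $I\cap\cD$, and it is nonempty. Hence $pb>0$ on $X=\cD\cap(-\infty,L)$, and all neighbors of points of $X$ lie in $Y=\{qa>0\}$.

Define displacements $\xi,\eta$ by $\alpha=\sqrt p\,b\,\xi$ on $X$ and $\beta=\sqrt q\,a\,\eta$ on $Y$. We claim that
\begin{align}
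Q(z)+4\iint\dd x\,\dd y\,R\,(\sqrt p\,\alpha)(x)\,(\sqrt q\,\beta)(y)
={}&\iint\dd\mu(x)\,\dd\nu(y)\,\big\{(D-R)(\xi-\eta)^2+(R-S)(\xi+\eta)^2\big\}\nonumber\\
&+f(L)\int\dd\nu(y)\,k(L,y)\,\eta^2+\int_{\cD\setminus X}\alpha^2+\int_{\cD\setminus Y}\beta^2,\label{eqKey}
\end{align}
where $\xi=\xi(x)$ and $\eta=\eta(y)$. Indeed, \eqref{eqSlopes} gives
\[
\int_X\alpha^2=\iint\dd\mu\,\dd\nu\,k\,\xi^2,\qquad
\int_Y\beta^2=\iint\dd\mu\,\dd\nu\,k\,\eta^2+f(L)\int\dd\nu\,k(L,\cdot)\,\eta^2 .
\]
The cross term on the left of \eqref{eqKey} has kernel $-2(D+S-2R)$, and $|D+S-2R|\le k$ by \eqref{eqSRD}. A point $y\notin Y$ does not contribute to it, because either $q(y)=0$ or $k(\cdot,y)=0$ almost everywhere on $X$. The claim now follows from
\[
k(\xi^2+\eta^2)-2(D+S-2R)\xi\eta=(D-R)(\xi-\eta)^2+(R-S)(\xi+\eta)^2 .
\]

Every term on the right of \eqref{eqKey} is non-negative. The correction on the left vanishes for a front, and also under the constraint in (a), since $R$ is a product. So $Q(z)\ge0$ in both cases.

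Suppose that $Q(z)=0$. Then $\xi(x)=\eta(y)$ for almost all pairs of neighbors with $x\in X$. Thus $\xi$ is locally constant up to null sets, and equals a constant $c$ on $X$. In (a) the constraint forces $c=0$. For a front with $L<\infty$ the boundary term forces $c=0$. In these cases $\alpha=0$, and then $\|\beta\|^2=Q(z)=0$. For a front with $L=\infty$ we have $X=Y=\RR$ and $z=ce$.

Finally, for a bump with $L=\infty$ we have $X=Y=\cD$. Taking $\xi=\eta=1$ in \eqref{eqKey} gives $Q(e)=-4\iint\dd\mu\,\dd\nu\,S<0$.
\end{IEEEproof}

\section{Ordering of Fixed Points}\label{secOrder}
We now turn the local estimate into a global statement. The tool is an unordered invariant hypersurface, as in the theory of monotone dynamical systems \cite{Hirsch,Takac}.

\begin{proposition}\label{propOrder}
A continuum or discrete chain that satisfies (i) is of scalar type.
\end{proposition}

We start with two observations. First, every limit point of an orbit of $T$ is a fixed point. To see this, let $U(G)=\cW(f,g)$, where $f,g$ are computed from $G$ by the first three equations in \eqref{eqDE}. Each half step of DE minimizes $\cW$ in one argument, in which it is strictly convex. So $U(TG)<U(G)$ unless $TG=G$. The continuous function $U$ is constant on the set of limit points, and this set is nonempty and invariant.

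Second, at a point of $\cM$ the kernel of $T'$ is non-negative and irreducible, by Lemma~\ref{lemPos}. By the Perron-Frobenius theorem $\lambda_1$ is simple and has an eigenfunction $\psi\gg0$. We have an invariant splitting $E=\RR\psi\oplus E'$, where $E'$ is the kernel of $\psi^*(Z)=\int p\,\psi Z$. The spectral radius of $T'$ on $E'$ is $\lambda_2$.

\begin{IEEEproof}[Proof of Proposition \ref{propOrder}]
\emph{A separating set.} Let $G_0,G_1\in\cC$ be nonzero fixed points with the same $\epsilon$. Define
\[
O=\{G\in\cC:\ T^nG\ll G_0\text{ for some }n\ge0\},\qquad\Sigma=\overline O\setminus O .
\]
The set $O$ is open in $\cC$, contains $0$ but not $1$, and contains every element of $\cC$ that lies below one of its elements. Also $G\in O$ if and only if $TG\in O$. Hence $\Sigma$ is closed and $T\Sigma\subset\Sigma$. No two points of $\Sigma$ are ordered by $\ll$, since the smaller would lie below a point of $O$.

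\emph{Fixed points attract within $\Sigma$.} Let $\hat G\in\Sigma$ be a fixed point; it is nonzero. By (i) we can choose an equivalent norm on $E'$ in which $T'$ is a strict contraction. For $G\in\Sigma$ write $G-\hat G=c\psi+Z$ with $Z\in E'$. This difference is neither $\gg0$ nor $\ll0$, so $|c|\min\psi\le\|Z\|_\infty$. Thus $\|G-\hat G\|_\infty$ is comparable to $\|Z\|$ on $\Sigma$. The $E'$ component of $TG-\hat G$ is $T'Z+o(\|Z\|)$. Therefore $\hat G$ attracts a neighborhood of itself in $\Sigma$.

Every orbit in $\Sigma$ has a fixed point among its limit points. It therefore converges, and its limit is a locally constant function of the starting point in $\Sigma$.

\emph{A path in $\Sigma$.} For $s\in[0,1]$ let $G_s=(1-s)G_0+sG_1$, so that $0\ll G_s\ll1$. Let $\Gamma_s(t)\in\cC$, $0\le t\le2$, be the piecewise linear path through $0$, $G_s$, $1$ at $t=0,1,2$. It increases in the sense of $\ll$. Let $t(s)$ be the first $t$ with $\Gamma_s(t)\notin O$.

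The function $t(s)$ is lower semicontinuous because $O$ is open. It is upper semicontinuous because, for $t>t(s)$ and $s'$ near $s$, we have $\Gamma_{s'}(t)\gg\Gamma_s(t(s))$. So $\sigma(s)=\Gamma_s(t(s))$ is a continuous path in $\Sigma$, with $\sigma(0)=G_0$. By connectedness, $T^n\sigma(1)\to G_0$.

If $G_1\ll G_0$ fails, then $G_1\notin O$, so $\sigma(1)\le G_1$ and hence $G_0\le G_1$. If $G_0\ll G_1$ fails too, exchanging the roles gives $G_0=G_1$. This proves (ii).

\emph{The curve.} The derivative of $(\epsilon,G)\mapsto G-T_\epsilon G$ is onto $E$ and has a one-dimensional kernel, since $1-T'$ is invertible on $E'$ and $\psi^*(\partial_\epsilon T)>0$. Nearby even fixed points lie in $\cC$ by Proposition~\ref{propShape}. The implicit function theorem gives the manifold, with the stated regularity. A nonzero tangent vector satisfies
\[
(1-\lambda_1)\,\psi^*(\dot G)=\dot\epsilon\;\psi^*(\partial_\epsilon T).
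\]
Here $\psi^*(\dot G)\ne0$, since otherwise $\dot\epsilon=0$ and $\dot G=T'\dot G\in E'$, so that $\dot G=0$. The functional $\psi^*$ varies continuously, and we orient the manifold by $\psi^*(\dot G)>0$.

Then $\dot\epsilon$ has the sign of $1-\lambda_1$. Where $\dot\epsilon=0$, the vector $\dot G$ is a positive multiple of $\psi$, and so $\dot{\mathsf h}>0$. Thus the map to the plane is an immersion, and it is injective by (ii). A compact component would give a simple closed $C^1$ curve that moves upward at both a leftmost and a rightmost point. This is impossible, and (iii) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmCont}]
By Proposition~\ref{propShape} every nonzero fixed point is a bump. If $\lambda_2\ge1$, then $Q\le0$ on the plane spanned by the first two singular pairs of $M$. This contradicts Proposition~\ref{propDC}(a). So (i) holds and Proposition~\ref{propOrder} applies.
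\end{IEEEproof}

\section{The Discrete Chain}\label{secDiscrete}
Identity \eqref{eqKey} uses continuous displacements, which the lattice does not allow. We recover (i) by examining every possible continuum limit of a sequence of chains. A related use of limiting spectra for lattice waves appears in \cite{BCC}.

In this section the system is bistable and $w$ is uniform. The derivative $\varepsilon'$ has the sign of $1-\gamma$, and $A_\epsilon'=(\varepsilon-\epsilon)h_f$. This has two consequences.
\begin{itemize}
\item A nonzero fixed point $u$ of the single system with $A_\epsilon(u)\le0$ exceeds $u_b$. So it is the largest fixed point, and $\gamma(u)<1$.
\item If moreover $A_\epsilon(u)=0$, then $\epsilon=\epsilon_*$. Indeed, for $\epsilon>\epsilon_*$ the minimum of $A_\epsilon$ is negative and is attained at a fixed point.
\end{itemize}

Fix $u_0>0$ with $h_f'(u)\max h_g'\le1/4$ for $u\le u_0$. Then $\|TG\|_\infty\le\|G\|_\infty/4$ whenever $\|G\|_\infty\le u_0$. So every nonzero fixed point, of a chain or of the single system, has maximum above $u_0$. On $\cM$ let $x(G)$ be the largest point, or site, of $[0,L]$ at which $G\ge u_0$.

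\begin{proposition}\label{propLimit}
Let $(\epsilon_n,G_n)\in\cM$ for chains with arbitrary lengths $L_n$ and widths $m_n\to\infty$, where $m_n=\infty$ is allowed. Put $x_n=x(G_n)$. Along a subsequence, $\lambda_2<1$ and $\epsilon_n\to\epsilon$. If $L_n\to\infty$, then also $\epsilon\ge\epsilon_*$, and one of the following holds along the subsequence:
\begin{itemize}
\item[(A)] $x_n$ is bounded and $\lambda_1>1$;
\item[(B)] $L_n-x_n$ is bounded and $\lambda_1<1$;
\item[(C)] $x_n\to\infty$, $L_n-x_n\to\infty$ and $\epsilon=\epsilon_*$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
We pass to subsequences freely, and extend lattice functions to be constant on cells of length $1/m_n$ centered at the sites.

\emph{The limiting profile.} Put $s_n=0$ if $x_n$ is bounded and $s_n=x_n$ if $x_n\to\infty$. Consecutive values of $F_n$ and $G_n$ differ by at most $1/m_n$; in the continuum these functions are $1$-Lipschitz. So $F_n(s_n+\cdot)$ and $G_n(s_n+\cdot)$ converge locally uniformly, and $L_n-s_n\to L\le\infty$. The limit solves \eqref{eqDE} and has $G(0)\ge u_0$. If $L=\infty$, then $G(+\infty)$ is a fixed point of the single system not exceeding $u_0$, so it is zero. The limit is thus a bump in the first case and a front in the second.

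Let $u=\sup g$ and $v=\sup f$. For a front, $F(y)=\int\Omega(x-y)\,|\dd f|(x)$, and similarly for $G$. For a bump the kernel is $\Omega(x-y)-\Omega(-x-y)$. Using Young's inequality and $\Omega(t)+\Omega(-t)=1$, we obtain as in \cite{KRU15}
\[
A_\epsilon(u)+uv\le\int_0^uh_g^{-1}+\int_0^v\dd t\,h_f^{-1}(t/\epsilon)\le\int F\,|\dd g|+\int G\,|\dd f|\le uv .
\]
Hence $A_\epsilon(u)\le0$ and $\epsilon\ge\epsilon_*$. For a front, $u$ is a fixed point of the single system and $v=\epsilon h_f(u)$. So $u$ is the largest fixed point and $\gamma(u)<1$. For a front with $L=\infty$ all three inequalities are equalities, so $\epsilon=\epsilon_*$.

\emph{Contraction away from the transition.} There are $K$ and $\vartheta<1$ such that, for large $n$,
\begin{equation}\label{eqOut}
p_n(x)\,q_n(y)\le\vartheta^2\qquad\text{if }x,y\ge0,\ |x-y|\le1,\ |x-s_n|>K .
\end{equation}
To the right of $x_n+1$ this follows from the choice of $u_0$. The region to the left matters only for a front. We have $G_n(0)\le h_g(\epsilon_nh_f(G_n(0)))$, so $\limsup G_n(0)\le u$ and $\limsup\max F_n\le v$. By monotonicity, $(G_n,F_n)$ is then as close to $(u,v)$ as we wish on $[0,s_n-K+1]$, once $K$ and then $n$ are large. Since $\gamma(u)<1$, this gives \eqref{eqOut}.

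\emph{The limiting quadratic form.} Let $w_n(x,y)$ be the value of $w$ at the difference of the variable site nearest to $x$ and the check site nearest to $y$. For $m_n=\infty$ let it be $w(x-y)$. The kernel $w_n(x,y)+w_n(x,-y)$ is doubly stochastic on $(0,\infty)^2$ and vanishes for $|x-y|>1$. Multiply it by $\sqrt{p_n(x)q_n(y)}$, move $s_n$ to the origin, and extend by zero. The result $M_n$ has singular values $\sqrt{\lambda_i}$ and converges boundedly almost everywhere to the kernel $M$ of \eqref{eqQ}. Therefore $M_n$ and its adjoint converge strongly. The corresponding forms satisfy $Q_n(z)\to Q(z)$ for each $z$.

We claim that
\begin{equation}\label{eqTransfer}
\|z_n\|=1,\quad Q_n(z_n)\le0,\quad z_n\to z\text{ weakly}\qquad\Longrightarrow\qquad z\ne0,\quad Q(z)\le0 .
\end{equation}
Write $Q_n=P_n-C_n$, where $C_n(z)=2\langle\alpha,\one_{[-K,K]}M_n\beta\rangle$, and likewise $Q=P-C$. The kernels of $C_n$ converge in Hilbert-Schmidt norm, so $C_n(z_n)\to C(z)$. By \eqref{eqOut} and Schur's test, $P_n\ge(1-\vartheta)\|\cdot\|^2$. Hence $C(z)\ge1-\vartheta$ and $z\ne0$. Positivity of $P_n$ also gives $P_n(z_n)\ge2P_n(z_n,z)-P_n(z)$, and the right side tends to $P(z)$. So $Q(z)\le0$.

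\emph{Conclusion.} By Proposition~\ref{propDC}, $Q$ is positive on the nonzero vectors of some closed hyperplane. If $\lambda_2\ge1$ for infinitely many $n$, we can choose $z_n$ as in \eqref{eqTransfer} within that hyperplane, which is a contradiction.

Now let $L_n\to\infty$. For a bump, $Q_n(e)\to Q(e)<0$, which gives (A). For a front with $L<\infty$, Proposition~\ref{propDC}(b) and \eqref{eqTransfer} exclude $\lambda_1\ge1$, which gives (B). A front with $L=\infty$ gives (C).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmDisc}]
By Proposition~\ref{propLimit} there is no sequence of counterexamples to (i) with $m_n\to\infty$. Part (a) follows from Proposition~\ref{propOrder}.

For (b), take $m$ and $L$ large. Proposition~\ref{propLimit} shows that $\cM$ has no point with $\epsilon\le\epsilon_*-\delta$. It also shows that each point with $\epsilon\ge\epsilon_*+\delta$ is either unstable with $x(G)<L/2$, or stable with $x(G)>L/2$. Fix such an $\epsilon$. The fixed points in $\cC$ are isolated, hence finite in number, and they are totally ordered. Since $x(G)$ is monotone in $G$, the unstable ones lie below the nonzero stable ones. The fixed point $0$ is attracting, and we count it as stable.

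Consecutive fixed points have opposite types. If both were stable, their basins would split the segment between them into two nonempty open sets. If $G$ is unstable, then for small $t>0$ we have $T(G+t\psi)\ge G+t\psi$ and $T(G-t\psi)\le G-t\psi$. So $G$ is not a limit point of any orbit starting $\gg G$ or $\ll G$. If both were unstable, the orbit of their midpoint would therefore have no limit point. Applied to the orbit of $1$, the same observation shows that the largest fixed point is stable.

It follows that there are zero or two nonzero fixed points. Let $u_*$ attain the infimum defining $\epsilon_*$. For the constant profile $u_*$,
\[
U(u_*)\le\cW\big(\epsilon h_f(u_*)\one_I,\,u_*\one_I\big)\le2L\,A_\epsilon(u_*)+C\le-2L\delta H(u_*)+C<0=U(0).
\]
Its orbit has a nonzero limit point, so there are two.

Finally, $\cM$ is compact because $u_0<G(0)\le C\epsilon$ on it. It is thus a compact one-dimensional manifold with exactly two boundary points, those at $\epsilon=1$. By (iii) it contains no circle, so it is one arc.
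\end{IEEEproof}

\section{Unicity of the Turning Point}\label{secTurn}
We now take the Example with $m=\infty$. As in \cite{KLO}, we count solutions by finding the direction in which the curve bends. Dots denote derivatives along $\cM$.

\begin{proposition}\label{propTurn}
For all large $L$, every turning point has $\ddot\epsilon>0$.
\end{proposition}

This implies Theorem~\ref{thmTurn}. Indeed, by Theorems~\ref{thmCont} and~\ref{thmDisc} all nonzero solutions lie on one arc, with $\epsilon=1$ at both ends. All critical points of $\epsilon$ on this arc are strict local minima, so there is exactly one.

The proof rests on a balance between the boundary and the center of the chain. By \eqref{eqSlopes} and $D+S=k+2S$,
\[
\int\dot G\,|\dd f|=\int\dot g\,a+2\iint S\,\dot g(y)\,\dd y\,|\dd f|(x),\qquad
\int\dot F\,|\dd g|=\int\dot f\,b+2\iint S\,\dot f(x)\,\dd x\,|\dd g|(y).
\]
We add these and use $\dot g=q\dot F$ and $\dot f=p\dot G+\dot\epsilon\,\one_Ih_f(G)$. With $\Theta=H(G(0))-H(G(L))$ we get
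\begin{align}
\dot\epsilon\,\Theta&=f(L)\,\dot G(L)-J,\label{eqBalance}\\
J&=2\int_0^{1/2}\dd y\,\Big\{\dot g(y)\big[f(0)-f(\tfrac12-y)\big]+\dot f(y)\big[g(0)-g(\tfrac12-y)\big]\Big\}.\nonumber
\end{align}

We also use a theorem of Deny \cite{Deny}. Let $\rho\ge0$ be continuous, compactly supported and positive near $0$. Then every non-negative continuous solution of $\Psi=\rho\otimes\Psi$ on $\RR$ is a mixture of the real exponentials $e^{\kappa x}$ that solve the same equation.

\begin{IEEEproof}[Proof of Proposition \ref{propTurn}]
Suppose that there are turning points with $L_n\to\infty$ and $\ddot\epsilon\le0$. They fall under case (C) of Proposition~\ref{propLimit}. We drop the index $n$ except in $x_n$; all constants are independent of $n$. Let $u,v<1$ be the upper levels of the limiting front.

The function $h_g^{\ell-1}$ is strictly concave near $v$. Indeed, its second derivative has the sign of $(\ell-2)(r-1)(1-h_g)/h_g-(r-2)$, which is decreasing. If this were non-negative at $v$, then $\epsilon_*h_g^{\ell-1}$ would be convex between its fixed points $0$ and $v$, contradicting $\gamma(u)<1$.

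Divide $I$ into the \emph{plateau} $|x|<x_n-K$, the \emph{core} $\big||x|-x_n\big|\le K$, and the remaining \emph{tail}. Choose $K\ge1$ so large that, for large $n$, the following hold. Outside the core, $T'1$ and $p\,q^w$ are at most some $\vartheta<1$. Within distance $1$ of the plateau and of the tail, respectively,
\begin{align}
&h_g''(F)+(\ell-2)\,q^2/g\le0,\label{eqPlateau}\\
&F\,|h_g''(F)|\le q/2,\qquad qF\ge\tfrac34\,g.\label{eqTail}
\end{align}
The last two conditions only require $F$ to be small.

\emph{The core.} We first show that, for $Z\in E$ and $\theta\in\RR$,
\begin{equation}\label{eqBorder}
\|Z\|_\infty+|\theta|\le C\big(\|Z-T'Z-\theta\,\partial_\epsilon T\|_\infty+|Z(x_n)|\big).
\end{equation}
Otherwise there are pairs for which the left side is $1$ and the bracket tends to zero. After moving $x_n$ to the origin, they converge locally uniformly to a bounded solution of $Z=T'Z+\theta\,\partial_\epsilon T$ at the limiting front, with $Z(0)=0$. This pair is nonzero, because $T'1\le\vartheta$ outside the core.

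By \eqref{eqSlopes}, $\int\dd\mu\,T'Z=\int\dd\mu\,Z$, so $\theta=0$. Then $Z$ decays exponentially, since $T'$ has range $1$ and $T'1\le\vartheta$ outside $[-K,K]$. Thus $Q$ vanishes at $(\sqrt p\,Z,\sqrt q\,(pZ)^w)$. By Proposition~\ref{propDC}(b), $Z$ is a multiple of $b>0$. Hence $Z=0$, a contradiction.

Parametrize the curve by the value $G(x_n)$, with the point $x_n$ held fixed. At the turning point $\dot\epsilon=0$, $\dot G=T'\dot G\gg0$, $\dot G(x_n)=1$, $\ddot G(x_n)=0$, and
\begin{equation}\label{eqSecond}
\ddot G=T'\ddot G+\ddot\epsilon\,\partial_\epsilon T+\Big(h_g''(F)\dot F^2+\tfrac{\ell-2}{\ell-1}\,q\,(\dot f^2/f)^w\Big)^w ,
\end{equation}
where $\dot f^2/f=0$ outside $I$. Two applications of \eqref{eqBorder} bound $\dot G$, $\ddot G$ and $\ddot\epsilon$.

Within distance $3$ of the plateau and the core, $p$ and $q$ lie between positive constants. Using $\dot G=T'\dot G$ for an upper bound and $\dot G=T'T'\dot G$ for a lower bound, we find on the plateau and the core
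\begin{equation}\label{eqHarnack}
\dot G(x')\le C\int_{x-3/2}^{x+3/2}\dot G\le C'\,\dot G(x)\qquad\text{for }|x-x'|\le\tfrac12 .
\end{equation}
In particular $\dot G$ and $\dot f$ are bounded below on the core by a positive constant.

\emph{The tail.} By Cauchy-Schwarz, $\dot F^2\le F\,(\dot f^2/f)^w$. With \eqref{eqTail} this makes the last term of \eqref{eqSecond} non-negative on the tail. So for large $C$ the function $Z=\ddot G+C\dot G+C|\ddot\epsilon|$ is non-negative on the core and satisfies $Z\ge T'Z$ on the tail. Since $T'1\le\vartheta$ there, it cannot have a negative minimum. Therefore
\begin{equation}\label{eqEdge}
\ddot G(L)\ge-C\dot G(L)-C|\ddot\epsilon| .
\end{equation}

By \eqref{eqTail} we also have $T'G=(\ell-1)(qF)^w\ge\frac32G$ on the tail. Let $\Lambda_j$ be the minimum of $\dot G/G$ on $[x_n+K+j,L]$. Then $\Lambda_j\ge\frac32\Lambda_{j-1}$ for $j\ge0$. In particular $\Lambda_{-1}$ is attained in the core, and so is bounded below. Since $L-x_n\to\infty$,
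\begin{equation}\label{eqLambda}
\Lambda:=\dot G(L)/G(L)\to\infty .
\end{equation}

\emph{The plateau.} We have
\[
\ddot f=p\,\ddot G+(\ell-2)\,p\,\dot G^2/G+\ddot\epsilon\,G^{\ell-1},\qquad
\ddot G=\big(q\,\ddot f^{\,w}+h_g''(F)\dot F^2\big)^w .
\]
By Cauchy-Schwarz, $\dot G^2/G\le(q^2\dot F^2/g)^w$. Together with \eqref{eqPlateau} and $\ddot\epsilon\le0$, this gives $\ddot f\le p\,(q\ddot f^{\,w})^w$ on the plateau, while $\dot f=p\,(q\dot f^{\,w})^w$. For large $C$ we have $\ddot f\le C\dot f$ on the core. Since $p\,q^w\le\vartheta$, the same inequality holds on the plateau. As $h_g$ is concave, also $\ddot g\le C\dot g$ on $[0,\frac12]$. The brackets in $J$ are non-negative, so the terms of $\dot J$ that contain $\ddot f$ or $\ddot g$ add up to at most $CJ$.

The other terms of $\dot J$ are
\begin{equation}\label{eqRest}
2\int_0^{1/2}\dd y\,\Big\{\dot g(y)\big[\dot f(0)-\dot f(\tfrac12-y)\big]+\dot f(y)\big[\dot g(0)-\dot g(\tfrac12-y)\big]\Big\}.
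\end{equation}
On compact sets around the center of the chain, $p$ and $q$ tend to positive constants with product $\gamma(u)<1$. By \eqref{eqHarnack}, along a subsequence $\dot G/\dot G(0)$ converges locally uniformly to an even non-negative solution of $\Psi=\gamma(u)\,w\otimes w\otimes\Psi$ with $\Psi(0)=1$. Deny's theorem gives $\Psi(x)=\cosh\kappa x$ with $\kappa>0$. Both $\dot f/\dot G(0)$ and $\dot g/\dot G(0)$ tend to positive multiples of $\Psi$. So \eqref{eqRest} is negative for large $n$, and $\dot J\le CJ$.

\emph{Conclusion.} At the turning point \eqref{eqBalance} reads $J=f(L)\dot G(L)>0$, and $\dot f(L)=(\ell-1)\Lambda f(L)$. We differentiate \eqref{eqBalance} and use \eqref{eqEdge}, $\dot J\le CJ$ and $|\ddot\epsilon|=-\ddot\epsilon$. This gives
\[
\ddot\epsilon\,\big(\Theta-Cf(L)\big)\ge\big((\ell-1)\Lambda-2C\big)\,J .
\]
Since $\Theta\to H(u)>0$ and $f(L)\to0$, the left side is at most zero for large $n$. By \eqref{eqLambda} the right side is positive. This contradiction proves the proposition.
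\end{IEEEproof}

\end{document}
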